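\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{hyperbolic}{The hyperbolic revision rule}
\newtheorem*{proportional}{The proportional strategy rule}
\newtheorem*{logit}{The logit strategy rule}
\newtheorem*{linked}{The linked revision rule}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{abstract}
A player who learns by valuation attaches a number to each of her
moves and revises it according to the payoffs that followed the
move. Jehiel and Samet showed that such a player can approach her
maxmin payoff in repeated games of perfect information. We show that
she can do so in every finite game with perfect recall. She
reinforces the moves she makes by the final payoff, weights each
reinforcement by the reciprocal of its age, and chooses moves in
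proportion to their valuations, with a little exploration. The same
rule runs at every information set and uses only the record of that
set. Against arbitrary opponents, with probability 1, she does as
well in the long run as the best of all her strategies. In a zero-sum
game, the average strategies of two such players become optimal.
This learning is slow, and no rate of the form $T^{1-c}$ is possible
in all games: when $d+1$ information sets learn separately, regret of
order $T^{1-1/d}$ in $T$ rounds can be unavoidable. Linking the
valuations of successive moves restores the optimal rate, up to a
logarithm.
\end{abstract}

\title[Valuation and imperfect information]{Learning to play games
with imperfect information by valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A player who learns a game in extensive form from experience can keep
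accounts of her strategies or of her moves. The first kind of
learning is well understood. Even if she observes only her own
payoffs, she can do as well in the long run as her best fixed
strategy, whatever her opponents do \cite{Hannan,Auer}. She is then
said to have \emph{no regret}. But she needs an account for each
strategy, and their number may be exponential in the size of the game.

Jehiel and Samet \cite{JS} studied the second kind. Their player
values each move by the average payoff of the rounds in which she made
it, and usually picks a move of highest value. In games of perfect
information she comes close to her maxmin payoff against any
opponents. When all the players act in this way they come close to
the subgame perfect equilibrium, provided that it is unique. Two
subjects were left for later work: the grouping of similar moves, and
games in which players are not fully informed. The first is pursued
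in \cite{JS2,JSat}. This paper is about the second.

The rules in \cite{JS} ask very little of the player. What she does
at a node depends only on the \emph{record} of that node, namely the
moves she made there and the final payoffs of those rounds. We call
such learning \emph{local}. It is also \emph{uniform}, in that the
same rule is applied everywhere. The player need not know how deep a
node lies, how she came to it, or how many rounds went by without it.
Can learning of this kind master a game like poker?

The proofs in \cite{JS} proceed by induction on subgames, and poker
has essentially none. One might try to put a learner with no regret
at each information set. The trouble is that the record of an
information set is a biased sample of the rounds. It favors the
periods in which the player's own earlier moves led there, and those
moves change as she learns. Kova\v{r}\'{\i}k and Lis\'y \cite{KL}
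showed that such learners can miss the equilibrium of a zero-sum game
even when the only imperfection of information is that moves are
simultaneous. The issue is also a practical one, since the selection
rules of Monte Carlo tree search on information sets \cite{CPW} are
essentially local.

The established methods give up locality or uniformity.
Counterfactual regret minimization \cite{Zinkevich} evaluates moves
that were not made. Its sampled version \cite{Lanctot}, and the
methods with the best rates \cite{Kozuno,Bai,Fiegel}, divide payoffs
by the probability of the player's whole sequence of moves. (See
\cite{Unknown} for recent rates when the tree is unknown.) In
\cite{Fiegel2} this division is avoided by collecting data with a
fixed strategy, so that the player does not earn what she learns. In
\cite{LFO}, which concerns self-play, deeper information sets are
made to learn faster than earlier ones.

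We show that none of this is needed in the long run. Our player
reinforces a move each time she makes it, by a little more when the
payoff is high, and chooses moves in proportion to their
reinforcements. This is an old idea, found in Michie's matchbox
machine \cite{Michie} and in the model of Erev and Roth \cite{ER}.
It was analyzed in \cite{Beggs} for the strategic form and in
\cite{LW} for perfect information. We add to it \emph{hyperbolic}
forgetting: the $j$th most recent entry of a record gets the weight
$1/j$.

\begin{quote}
Let the stage game be any finite game in which the learning player
has perfect recall. If she uses proportional choice and hyperbolic
forgetting at each information set, then with probability 1 she has
no regret. In particular, she secures her maxmin payoff in mixed
strategies.
\end{quote}

We know of no earlier rule that is local and uniform and has this
property. The reason for the weights $1/j$ is that each information
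set measures time by its own visits, and these clocks run at
different and changing speeds. The weights $1/j$ give the same mass
to every time scale, so they hardly change when a clock is slowed
down. Information sets that never communicate therefore act as if
they looked back at the same rounds. Such weights appear in models of
foraging \cite{Devenport} and in prediction with expert advice
\cite{BW}. Our proof also uses the known fact that a bounded sequence
is nearly stationary at most time scales \cite{Drucker,FKT}.

Next, let every player adopt the rule.

\begin{quote}
In a two-person zero-sum game the average payoff converges to the
value, and the average strategies become optimal. In a game of
perfect information with a unique subgame perfect equilibrium, the
strategies themselves converge to it.
\end{quote}

Our bound on the average regret decreases very slowly. We do not
claim that it is the best one, but no local rule has a fixed
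polynomial rate in all games. Hou \cite{Hou} found a similar
dependence on depth for a restricted class of policies. We prove it
for all local rules, uniform or not.

\begin{quote}
There is a game with $d+1$ information sets for the player in which
every local rule can be made to suffer regret of order $T^{1-1/d}$ in
$T$ rounds.
\end{quote}

Finally, we show that a small departure from locality removes this
cost. The player carries one number through each play, her
expectation of the final payoff, and credits each move with the change
in this number that follows it.

\begin{quote}
With this revision rule and logit choice, the expected regret of a
player with $n$ moves is at most of order $\sqrt{nT\log(n+T)}$,
whatever the depth of the game.
\end{quote}

Rates of this type are known from the work cited above. The point
here is the form of the rule: it revises only the moves made, by at
most the range of the payoffs, and never divides by a probability.
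For expected regret this answers a question in \cite{Fiegel2}. The
rule is a relative of the bucket brigade \cite{Holland} and of
temporal difference learning \cite{Sutton}, and we analyze it with
the logarithmic barrier used for bandits in \cite{Foster}.

Perfect recall is used in all our positive results. They apply to a
player who groups similar information sets only if the coarser game
still has perfect recall.

\section{Preliminaries}

\subsection{Games and super games}
Let $G$ be a finite game in extensive form, possibly with chance
moves, whose probabilities are positive. Its set of terminal nodes is
$Z$. We fix a learning player and scale her payoff function $f$ to
take values in $[0,1]$. Her moves at an information set $I$ form a
set $M(I)$. These sets are disjoint, and their union $M$ has $n$
elements. She has \emph{perfect recall}: all the nodes of one of her
information sets are preceded by the same sequence of her own moves.

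A strategy $\s$ gives a probability distribution on each $M(I)$. For
a node $w$, let $\s[w]$ be the product of $\s(m)$ over her moves on
the path to $w$. Similarly, $\s[m]$ is the product over her moves up
to and including $m$. The behavior of the other players is described
by a distribution $\theta$ over profiles of their pure strategies.
The probability of reaching $w$ has the form
\begin{equation}\label{factor}
\s[w]\,c_\theta(w),
\end{equation}
where $c_\theta(w)$ does not depend on $\s$. The expected payoff is
denoted by $f(\s,\theta)$, and the maxmin payoff is
$\rho=\max_\s\min_\theta f(\s,\theta)$.

In the super game $G$ is played in rounds $t=1,2,\dots$. Super
strategies specify $\s_t$ and $\theta_t$ as functions of the history
$(z_1,\dots,z_{t-1})$ of terminal nodes. We place no restriction on
the super strategy of the others. In particular, they may know the
player's rule and observe all her past moves. Her \emph{regret} with
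respect to a strategy $\tau$ is
$$R_T(\tau)=\sum_{t=1}^T\big(f(\tau,\theta_t)-f(z_t)\big).$$

\subsection{Valuations}
Following \cite{JS}, a \emph{valuation} is a function
$v\colon M\to\mathbb R$. A \emph{revision rule} determines the
valuation after each history, and a \emph{strategy rule} determines
how it is used in the next round.

Suppose that $I$ has been visited $s$ times. Its \emph{record} is the
sequence $(\mu_1,\phi_1),\dots,(\mu_s,\phi_s)$, where $\mu_j$ is the
move made at the $j$th visit and $\phi_j$ is the player's payoff in
that round. The record does not contain the dates of the visits.

\begin{definition}
The player's super strategy is \emph{local} if her distribution on
each $M(I)$ is a function of the record of $I$. A local rule is
\emph{uniform} if this function depends on the game and on $I$ only
through the number of moves at $I$.
\end{definition}

\section{Main results}

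\subsection{A single learning player}
We first see that the rules of \cite{JS} have to be changed.

\begin{example}
The player chooses $H$ or $T$ while her opponent guesses her choice.
She gets 0 if he is right. Otherwise she gets 1 for $H$ and
$1/\sqrt2$ for $T$. Thus $\rho=\sqrt2-1$. Suppose she values moves by
their average payoffs, chooses uniformly with probability $\delta$,
and otherwise takes a move of highest value. Once she has tried both
moves and has been paid a positive amount, the two valuations are
never equal, as $\sqrt2$ is irrational. By guessing the higher valued
move, the opponent holds her to at most $\delta/2$ in the long run.
\end{example}

To state our rules, put
$$\eta_s=\frac1{\log\log(s+16)}.$$
This sequence lies in $(0,1)$ and decreases to 0.

\begin{hyperbolic}
If the record of $I$ is $(\mu_1,\phi_1),\dots,(\mu_s,\phi_s)$, then
for $m\in M(I)$,
$$v(m)=\sum_{j\le s:\ \mu_j=m}\frac{1+\eta_s\phi_j}{s+1-j}.$$
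\end{hyperbolic}

\begin{proportional}
At the first visit to $I$ the player chooses uniformly. After $s\ge1$
visits she chooses $m\in M(I)$ with probability
$$(1-\eta_s^2)\,\frac{v(m)}{\sum_{m'\in M(I)}v(m')}
+\frac{\eta_s^2}{|M(I)|}.$$
\end{proportional}

Together these rules are local and uniform. They have no parameter
that must be adjusted to the game.

\begin{theorem}\label{main}
Let $G$ be a finite game in which the learning player has perfect
recall, and let her follow the hyperbolic revision and the
proportional strategy rules. There is a constant $C$, depending only
on $n$, such that for every super strategy of the others, with
probability 1,
$$\max_\tau R_T(\tau)\le \frac{CT}{\log\log T}
\quad\text{for all large }T.$$
Consequently, with probability 1,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tf(z_t)\ge\rho .$$
\end{theorem}

The maximum is over all strategies in $G$. It includes those that
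gain only by changing the moves at many information sets together,
although the player never evaluates such a change.

\subsection{The case in which all players learn}
In the next two theorems all the players have perfect recall and
follow the two rules above. Each behavioral strategy is identified
with the mixed strategy that makes its choices independently. Recall
that a distribution over pure strategy profiles is a \emph{coarse
correlated equilibrium} if no player gains by replacing her part of
it with a fixed strategy.

\begin{theorem}\label{selfplay}
With probability 1, the average of the distributions over pure
strategy profiles in the first $T$ rounds approaches the set of
coarse correlated equilibria. If $G$ is a two-person zero-sum game,
then with probability 1 the average payoff converges to the value,
and so does the payoff guaranteed by each player's average mixed
strategy.
\end{theorem}

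Theorem \ref{selfplay} makes no claim about the strategies of
individual rounds. With perfect information these converge too, so
the equilibrium result of \cite{JS} is retained, now with no
perturbation in the limit.

\begin{theorem}\label{perfect}
If $G$ has perfect information and a unique subgame perfect
equilibrium, then with probability 1 the strategy profile of round $t$
converges to this equilibrium.
\end{theorem}

\subsection{The speed of learning}
The following bound holds even if each information set has its own
rule, designed with knowledge of the game and of the number of rounds.

\begin{theorem}\label{slow}
For every $d\ge1$ there are a constant $c>0$ and a two-person
win-lose game, in which the learning player has perfect recall and
$d+1$ information sets of two moves each, with the following
property. For every large enough $T$ and every local super strategy,
there are a super strategy of the opponent and a strategy $\tau$ such
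that
$$E\,R_T(\tau)\ge c\,T^{1-1/d}.$$
\end{theorem}

We now let successive information sets share a little information.
Fix $\beta>0$ and start from the valuation 0. The \emph{worth} of an
information set is
$$V(I)=\frac1\beta\log\sum_{m\in M(I)}e^{\beta v(m)}.$$

\begin{logit}
At $I$ the player chooses $m$ with probability $e^{\beta(v(m)-V(I))}$.
\end{logit}

\begin{linked}
Suppose the player makes the moves $m_1,\dots,m_k$ at
$I_1,\dots,I_k$, and the play ends at $z$. Using the valuation at the
start of the round, and the convention $v(m_0)=0$, define $u_0=1$,
$$u_h=\big[\,u_{h-1}+V(I_h)-v(m_{h-1})\,\big]_0^1
\qquad(h=1,\dots,k),$$
and $u_{k+1}=f(z)$. Here $[x]_0^1$ is the point of $[0,1]$ nearest to
$x$. For $h=1,\dots,k$, add $u_{h+1}-u_h$ to $v(m_h)$. The other
valuations are unchanged.
\end{linked}

One may read $u_h$ as the player's expectation. It rises when she
arrives at an information set that is worth more than the move that
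led to it, and falls in the opposite case.

\begin{theorem}\label{fast}
Let the player follow the logit strategy and the linked revision
rules, and put $\Lambda=1+\log(n+T)$. For every super strategy of the
others and every strategy $\tau$,
\begin{equation}\label{losses}
E\sum_{t=1}^T\big(1-f(z_t)\big)\le
\frac{e^\beta-1}{\beta}\,E\sum_{t=1}^T\big(1-f(\tau,\theta_t)\big)
+n+\frac{n\Lambda}{\beta}.
\end{equation}
In particular, for $\beta=\sqrt{n\Lambda/T}$ we have
$E\,R_T(\tau)\le2\sqrt{n\Lambda T}+n$. If she has a winning strategy
in a win-lose game and $\beta=\Lambda$, her expected number of losses
in $T$ rounds is at most $2n$.
\end{theorem}

For $T\ge n\ge2$, regret of order $\sqrt{nT}$ is unavoidable even
with a single information set \cite{Auer}.

\section{Proofs}

\subsection{Windows and blocks}
Fix a large $T$ and a history of $T$ rounds. The three claims of this
subsection hold for every such history. Constants in $O(\cdot)$
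depend only on $n$. Put
$$\eta=\eta_T,\qquad \gamma=\eta^2/n,\qquad
q=\lceil\log_2\log T\rceil,\qquad r_t=1+\eta f(z_t).$$
In these rounds every move has probability at least $\gamma$ at its
information set.

Let $\mathcal L$ be the set of integers $L$ with
$2^q\le L\le T2^{-q}$, and let $H=\sum_{L\in\mathcal L}1/(L+1)$. Then
$H=\log T-O(q)$. Let $\nu$ be the probability distribution on
$\mathcal L$ that gives $L$ the mass $1/((L+1)H)$. A visit to $I$ is
\emph{late} if more than $T2^{-q}$ visits to $I$ precede it.

Let $m\in M(I)$. To a round $t$ in which $I$ is visited attach the
\emph{score} of $m$, which is $r_t$ if $m$ is made and 0 otherwise.
For such a round and for $L\in\mathcal L$ we average the scores in
two ways.
\begin{itemize}
\item If the visit is late, $A_L(m)$ is the average score over the
$L$ preceding visits to $I$. This \emph{window} is measured by the
clock of $I$.
\item Divide the rounds into consecutive \emph{blocks} of length
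$2^{\lfloor\log_2L\rfloor+q}$, the last of which may be shorter. Then
$B_L(m)$ is the average score over the visits to $I$ in the block
that contains $t$. The blocks are common to all information sets.
\end{itemize}
The dependence on $t$ is left out of the notation. Write $A_L(I)$ and
$B_L(I)$ for the sums over $m\in M(I)$. Both lie in $[1,1+\eta]$.

\begin{claim}\label{choice}
At a late visit to $I$ in round $t$, for every $m\in M(I)$,
$$\log\s_t(m)\ge\int\log\frac{A_L(m)+\gamma}{A_L(I)}\,d\nu(L)
-O(\eta^2).$$
\end{claim}

\begin{proof}
Let $s$ be the number of earlier visits. Since $T2^{-q}<s\le T$, we
have $1/\eta-1\le1/\eta_s\le1/\eta$, and hence
$\eta\le\eta_s\le\eta+2\eta^2$. Let $\bar v$ be the valuation computed
with $\eta$ in place of $\eta_s$. Then
$\bar v\le v\le(1+2\eta^2)\bar v$.

Extend the notation $A_L$ to all $L\le s$. From
$1/j=\sum_{L=j}^{s-1}1/(L(L+1))+1/s$ we get
$$\bar v(m)=\sum_{L=1}^{s-1}\frac{A_L(m)}{L+1}+A_s(m).$$
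The coefficients add up to at most $1+\log T$, and those with
$L\in\mathcal L$ add up to $H$. Therefore
$$\frac{\bar v(m)}H\ge\int A_L(m)\,d\nu,\qquad
\sum_{m'\in M(I)}\frac{\bar v(m')}H\le
\int A_L(I)\,d\nu+O\Big(\frac q{\log T}\Big).$$
Now $q/\log T=O(\eta^2)$ and $A_L(I)\ge1$, so
$$\s_t(m)\ge\big(1-O(\eta^2)\big)
\frac{\int (A_L(m)+\gamma)\,d\nu}{\int A_L(I)\,d\nu}.$$
Take logarithms. For the numerator use Jensen's inequality. For the
denominator, $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$ gives
$$\log\int A_L(I)\,d\nu\le\int\big(A_L(I)-1\big)\,d\nu
\le\int\log A_L(I)\,d\nu+\eta^2/2.\qedhere$$
\end{proof}

The next claim lets us replace windows by blocks.

\begin{claim}\label{clocks}
For every $I$ and $m\in M(I)$, summing over the late visits to $I$,
$$\sum\int|A_L(m)-B_L(m)|\,d\nu(L)=O\big(T\sqrt{q/\log T}\,\big).$$
\end{claim}

\begin{proof}
Let $\xi=(\xi_1,\dots,\xi_N)$ list the scores of $m$ at the successive
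visits to $I$. Thus $N\le T$ and $0\le\xi_i\le2$. The division of the
rounds into blocks of length $2^j$ divides $\{1,\dots,N\}$ into at
most $T2^{-j}+1$ intervals, each of length at most $2^j$. Let $P_j$
replace each coordinate by the average over its interval. The
divisions are nested, so the $P_j$ are orthogonal projections with
decreasing ranges. Hence the vectors $P_j\xi-P_{j+1}\xi$ are
orthogonal, and
\begin{equation}\label{energy}
\sum_{j\ge0}\|P_j\xi-P_{j+1}\xi\|_2^2\le\|\xi\|_2^2\le4T.
\end{equation}

Fix $L\in\mathcal L$. Put $l=\lfloor\log_2L\rfloor$,
$\xi'=P_{l-q}\xi$ and $\xi''=P_{l+q}\xi$. For $i>L$ let $(W\xi)_i$ be
the average of $\xi_{i-L},\dots,\xi_{i-1}$. If the $i$th visit is
late, then $A_L(m)=(W\xi)_i$ and $B_L(m)=\xi''_i$. We pass from one
to the other in three steps.

First, $\xi-\xi'$ sums to zero on each interval of $P_{l-q}$. A
window cuts at most two of these intervals, and each has length at
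most $L2^{-q}$. So $|(W\xi)_i-(W\xi')_i|\le4\cdot2^{-q}$.

Second, each coordinate belongs to at most $L$ windows, so
$$\sum_{i>L}|(W\xi')_i-(W\xi'')_i|\le\|\xi'-\xi''\|_1
\le\sqrt T\,\|\xi'-\xi''\|_2 .$$

Third, $(W\xi'')_i=\xi''_i$ unless $i$ is among the first $L$ places
of its interval of $P_{l+q}$. There are at most
$L(T2^{-l-q}+1)\le3T2^{-q}$ such places, and at each of them the
difference is at most 2. Altogether,
\begin{equation}\label{onescale}
\sum|A_L(m)-B_L(m)|\le10\,T2^{-q}
+\sqrt T\,\|P_{l-q}\xi-P_{l+q}\xi\|_2 .
\end{equation}

By orthogonality and (\ref{energy}),
$\sum_{l\ge q}\|P_{l-q}\xi-P_{l+q}\xi\|_2^2\le8qT$. Each value of $l$
has $\nu$-probability at most $1/H$. By the Cauchy--Schwarz
inequality, the integral of the last term of (\ref{onescale}) is at
most $T\sqrt{8q/H}$. Since $2^{-q}\le1/\log T$, the claim follows.
\end{proof}

Within a block, perfect recall gives a counting inequality. Fix a
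strategy $\tau$. If in round $t$ the player makes the moves
$m_1,\dots,m_k$ at $I_1,\dots,I_k$, put
$$\pi_t(L)=\prod_{h=1}^k\tau(m_h)\frac{B_L(I_h)}{B_L(m_h)}.$$
The denominators are positive because round $t$ belongs to its own
block. An empty product is 1.

\begin{claim}\label{counting}
For every $L\in\mathcal L$,
$\sum_{t=1}^T r_t\pi_t(L)\le\sum_{t=1}^T r_t$.
\end{claim}

\begin{proof}
It is enough to consider one block. Let $r(m)$ be the sum of $r_t$
over its rounds in which $m$ is made, and let
$r(I)=\sum_{m\in M(I)}r(m)$. Then $B_L(I)/B_L(m)=r(I)/r(m)$. Let $S_h$
be the sum of $r_t\pi_t(L)$ over the block when each product is cut
off after its first $h$ factors. Thus $S_0=\sum r_t$ and
$S_n=\sum r_t\pi_t(L)$. We show that $S_h\le S_{h-1}$.

Rounds with fewer than $h$ moves of the player contribute equally to
both sums. Group the other rounds by their $h$th information set $I$.
By perfect recall, the group of $I$ consists of all the rounds of the
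block that visit $I$, and the product of the first $h-1$ factors has
the same value $p$ in all of them. The group contributes $p\,r(I)$ to
$S_{h-1}$. To $S_h$ it contributes
$$p\sum_{m\in M(I):\,r(m)>0}r(m)\,\tau(m)\frac{r(I)}{r(m)}
\le p\,r(I).\qedhere$$
\end{proof}

\subsection{A single learning player}

\begin{proof}[Proof of Theorem \ref{main}]
The maximum of $R_T(\tau)$ is attained at a pure strategy, and there
are finitely many of these. So it suffices to treat one fixed $\tau$.
Define
$$\lambda_t=\tau[z_t]/\s_t[z_t].$$
This ratio serves only in the proof; the player never computes it. By
(\ref{factor}), given the history before round $t$, the expectation
of $\lambda_t$ is 1 and that of $\lambda_tf(z_t)$ is
$f(\tau,\theta_t)$. Also $\lambda_t\le(n/\eta_t^2)^n$. Hence the series
$$\sum_t t^{-2/3}(\lambda_t-1),\qquad
\sum_t t^{-2/3}\big(\lambda_tf(z_t)-f(\tau,\theta_t)\big)$$
are martingales bounded in $L^2$, and converge almost surely. By
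Kronecker's lemma, with probability 1,
\begin{equation}\label{lln}
\sum_{t\le T}\lambda_t=T+o(T^{2/3}),\qquad
\sum_{t\le T}\lambda_tf(z_t)=\sum_{t\le T}f(\tau,\theta_t)+o(T^{2/3}).
\end{equation}

Fix a history that satisfies (\ref{lln}), and a large $T$. Suppose
that $m$ is made at $I$ in round $t$. We claim that
\begin{equation}\label{onemove}
\log\s_t(m)\ge\int\log\frac{B_L(m)}{B_L(I)}\,d\nu-O(\eta^2)-e_t(I),
\end{equation}
where $e_t(I)=1/\gamma$ if the visit is not late, and otherwise
$$e_t(I)=\frac2\gamma\sum_{m'\in M(I)}\int|A_L(m')-B_L(m')|\,d\nu .$$
For a late visit this follows from Claim \ref{choice}, since the
logarithm is increasing and has Lipschitz constant $1/\gamma$ on
$[\gamma,\infty)$. For other visits it holds because
$\log\s_t(m)\ge\log\gamma\ge-1/\gamma$ and $B_L(m)\le B_L(I)$.

Let $e_t$ be the sum of $e_t(I)$ over the information sets visited in
round $t$. At most $n(T2^{-q}+1)$ visits are not late. By Claim
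\ref{clocks} and $\lambda_t\le\gamma^{-n}$,
\begin{equation}\label{errors}
\sum_{t\le T}\lambda_te_t
=O\big(\gamma^{-n-1}\,T\sqrt{q/\log T}\,\big)=o(\eta^2T).
\end{equation}
The last step holds because $1/\gamma$, $1/\eta$ and $q$ are bounded
by powers of $\log\log T$.

Consider a round with $\lambda_t>0$. Summing (\ref{onemove}) over its
moves gives
$$\int\log\frac{\pi_t(L)}{\lambda_t}\,d\nu\ge-O(\eta^2)-e_t .$$
On the other hand, $\log x\le x-1$ gives, for each $L$,
$$\lambda_t\log r_t+\lambda_t\log\frac{\pi_t(L)}{\lambda_t}
\le r_t\pi_t(L)-\lambda_t .$$
Therefore
$$\lambda_t\log r_t\le\int r_t\pi_t(L)\,d\nu-\lambda_t
+O(\eta^2)\lambda_t+\lambda_te_t ,$$
and this also holds when $\lambda_t=0$. Sum over $t$, and use Claim
\ref{counting}, (\ref{lln}) and (\ref{errors}). As
$\sum r_t=T+\eta\sum f(z_t)$, we obtain
$$\sum_{t\le T}\lambda_t\log r_t\le\eta\sum_{t\le T}f(z_t)+O(\eta^2T).$$
Finally, $\log r_t\ge\eta f(z_t)-\eta^2/2$. Dividing by $\eta$ and
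using (\ref{lln}) again, we get $R_T(\tau)\le O(\eta T)$. This is the
first assertion. For the second, take $\tau$ to be a maxmin strategy.
\end{proof}

\subsection{The case in which all players learn}

\begin{proof}[Proof of Theorem \ref{selfplay}]
Under the average distribution, a player who switches to $\tau$ gains
$\frac1T\sum_t\big(f(\tau,\theta_t)-f(\s_t,\theta_t)\big)$. By the
strong law for bounded martingale differences this is
$R_T(\tau)/T+o(1)$. By Theorem \ref{main}, every limit point of the
average distributions is a coarse correlated equilibrium.

In the zero-sum case let $f$ be the first player's payoff, $\bar f$
its average over $T$ rounds, and $\bar\s,\bar\theta$ the average mixed
strategies. Theorem \ref{main}, applied to each player, gives
$$\max_\tau f(\tau,\bar\theta)-o(1)\le\bar f\le
\min_\theta f(\bar\s,\theta)+o(1).$$
The maximum on the left is at least the value, and the minimum on the
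right is at most the value. So all three quantities converge to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perfect}]
Since $\sum_s\eta_s^2=\infty$, the conditional Borel--Cantelli lemma
shows, from the root down, that every node is almost surely visited
infinitely often. We prove convergence by backward induction.

Consider a node with at least two moves, and assume convergence at
all later nodes. The expected payoff of each move, given the past,
then converges to its equilibrium payoff. By uniqueness, one move
$m^*$ is strictly best for the player at the node. So there are
$c,\Delta>0$ with $c+\Delta\le1$ such that eventually the expected
payoff is at least $c+\Delta$ for $m^*$ and at most $c$ for the other
moves.

Let $x_s$ be the probability of $m^*$ after $s$ visits, and put
$$h_s=\sum_{1\le j\le s/2}\frac1j,\qquad
y_s=\frac1{h_s}\sum_{1\le j\le s/2}\frac{x_{s-j}}j .$$
The entry of age $j$ contributes between 0 and $2/j$ to a valuation.
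By Azuma's inequality and the Borel--Cantelli lemma, replacing each
contribution by its conditional expectation changes the valuation by
$O(\sqrt{\log s})$, almost surely. Entries of age above $s/2$
contribute $O(1)$. Writing $\eta=\eta_s$ and $y=y_s$, we get
\begin{align*}
v(m^*)/h_s&\ge\big(1+\eta(c+\Delta)\big)y-o(\eta^2),\\
\sum_{m\ne m^*}v(m)/h_s&\le(1+\eta c)(1-y)+o(\eta^2).
\end{align*}
The share of $m^*$ in the total valuation is thus at least
$y+\eta\Delta y(1-y)/2-o(\eta^2)$. For large $s$ it follows that
$$x_s\ge y+y\big(\eta\Delta(1-y)/2-2\eta^2\big)+\eta^2/(2n).$$
Fix $\e>0$. Treating the cases $y\le1-\e/2$ and $y>1-\e/2$ separately,
we find that for large $s$,
\begin{equation}\label{climb}
x_s\ge\min\{y_s+\eta_s^2/(2n),\,1-\e\}.
\end{equation}

Let $b_k$ be the minimum of $1-\e$ and of $x_s$ over
$2^k\le s<2^{k+1}$. As $y_s$ is an average of $x_{s'}$ with
$s/2\le s'<s$, induction on $s$ in (\ref{climb}) gives
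$b_{k+1}\ge\min\{b_k+\eta_{2^{k+2}}^2/(2n),\,1-\e\}$ for large $k$.
Since $\sum_k\eta_{2^k}^2=\infty$, eventually $b_k=1-\e$. Hence
$x_s\to1$.
\end{proof}

\subsection{The speed of learning}
The idea behind Theorem \ref{slow} is to teach a chain of information
sets, from the last to the first, to stop the game. Each of them then
continues only rarely. These small probabilities multiply, and a prize
placed at the end of the chain is never found.

\begin{proof}[Proof of Theorem \ref{slow}]
\emph{The game.} The opponent moves first, unobserved. He chooses
$e\in\{1,\dots,d+1\}$ and bits $x_j,y_j$ for $j=1,\dots,d+1$. The
player is then at $I_1$. At $I_j$ she can \emph{stop}, and receive
$x_j$, or \emph{go}. Going ends the game with payoff $y_j$ if $j=e$,
and leads to $I_{j+1}$ otherwise.

\emph{The opponent's strategies.} Let $s_j$ be the player's
probability of stopping at $I_j$ in the current round. The opponent
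can compute it from the history. In each round he selects a
\emph{depth} $D\le d+1$ and \emph{gaps}
$g_1,\dots,g_D\in[-\frac12,\frac12]$. He draws $e'$ with
$P(e'\ge j)=2^{1-j}$ and sets $e=\min\{e',D\}$. He draws the bits
independently. The mean of $x_j$ is $\frac12+g_j$, the mean of $y_D$
is $\frac12$, and for $j<D$ the mean of $y_j$ is
$\frac12-g_{j+1}s_{j+1}$.

By backward induction, going at $I_j$ wins with probability $\frac12$
and stopping wins with probability $\frac12+g_j$. Let $\tau$ be a pure
strategy, with $\tau_j=1$ if it stops at $I_j$ and $\tau_j=0$
otherwise. Change the player's strategy into $\tau$ one information
set at a time, starting from $I_1$. This shows that the expected
regret of the round, given the past, is
\begin{equation}\label{roundregret}
\sum_j2^{1-j}g_j(\tau_j-s_j),
\end{equation}
where the sum is over those $j\le D$ for which $\tau$ goes at
$I_1,\dots,I_{j-1}$. Note also that $I_j$ is visited with probability
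at most $2^{1-j}$.

Suppose the theorem fails for this game. Then along a sequence
$T\to\infty$ there are local super strategies whose expected regret is
at most $\e T$ for all opponents and all $\tau$, with
$\e=o(T^{-1/d})$. Choose positive $\alpha_1,\alpha_2,\alpha_3$,
depending on $T$, so that each term of
$$\e,\quad\alpha_1,\quad\alpha_2,\quad\alpha_3,\quad T^{-1/d}$$
is of smaller order than the next. Put $\kappa=2^{-d-3}$,
$N_j=\lfloor\kappa^jT\rfloor$ and $g=2^{-d-4}\kappa^d$. Call an event
\emph{likely} if its probability tends to 1.

\emph{Isolated records.} For $j\le d$, the \emph{schedule} of $I_j$
prescribes the gap $-\alpha_1$ for its first $N_j$ visits and the gap
$g$ afterwards. Let $X^j$ be the infinite record that the rule of
$I_j$ produces in isolation, when going wins with probability
$\frac12$ and stopping wins with probability $\frac12$ plus the
scheduled gap. Locality enters as follows. If the opponent obeys the
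schedule of $I_j$, then the actual record of $I_j$, continued in
isolation after round $T$, has the distribution of $X^j$, whatever
else he selects. If he obeys it only for the first $N_j$ visits, the
same is true of the first $N_j$ entries. We show that two events are
likely:
\begin{itemize}
\item[(a)] $X^j$ stops at most $N_d/d$ times in its first $N_j$ visits;
\item[(b)] $X^j$ goes at most $\alpha_2T$ times in visits
$N_j+1,\dots,3N_j$.
\end{itemize}
By the law of large numbers it is likely that $e'\ge j$ in at least
$4N_j$ of the first $N_{j-1}$ rounds, for each $j\le d$.

For (a), let $D=d$, let all gaps be $-\alpha_1$ in all rounds, and let
$\tau$ always go. By (\ref{roundregret}) the expected number of stops
is at most $\e T/\alpha_1=o(T)$. So it is likely that there are at
most $N_d/d$ stops in all, and hence that $I_j$ is visited at least
$N_j$ times. This proves (a).

It follows that whenever the opponent obeys the schedule of each
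$I_i$, $i<j$, for its first $N_i$ visits, the following is likely:
\begin{itemize}
\item[($*$)] in at least $3N_j$ of the first $N_{j-1}$ rounds,
$e'\ge j$ and the player does not stop at any of $I_1,\dots,I_{j-1}$.
\end{itemize}
Indeed, in these rounds $I_i$ is visited at most $N_{j-1}\le N_i$
times, so by (a) it is likely that at most $N_d\le N_j$ such stops
occur.

For (b), let $D=j$. Let the gaps at $I_1,\dots,I_{j-1}$ always be
$-\alpha_1$, and let the gap at $I_j$ follow its schedule. Let $\tau$
go until $I_j$ and stop there. In (\ref{roundregret}) the terms before
the $j$th are nonnegative, and the $j$th is at least $-\alpha_1$ while
its gap is negative. So the expected number of times the player goes
at $I_j$ after its first $N_j$ visits is at most
$(\e+\alpha_1)T/g=o(\alpha_2T)$. By ($*$) it is likely that $I_j$ is
visited at least $3N_j$ times. This proves (b).

\emph{The attack.} The opponent draws independent numbers $U_j$,
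uniform on $\{N_j+1,\dots,2N_j\}$, for $j\le d$. He obeys the
schedules until the end of round $U_1+N_d$, and then sets all gaps to
0, after which no regret is expected. We regard the records as
continued in isolation from that round on. Given $(U_1,\dots,U_d)$,
the record of $I_j$ is distributed as $X^j$. In particular it is
independent of $U_j$.

The first $U_1$ rounds are a preparation. In each of them $D$ is the
largest $j\le d$ such that $I_j$ has had fewer than $U_j$ visits. By
($*$) it is likely that each $I_j$, $2\le j\le d$, has had $U_j$
visits by round $N_{j-1}$. In that case $D\le j$ after round $N_j$.
Since $U_j>N_j$, we have $D<j$ from the time $I_j$ has had $U_j$
visits. So it is likely that the preparation ends with exactly $U_j$
visits to each $I_j$, $j\le d$.

In the next $N_d$ rounds $D=d+1$. We show by induction on $j$ that it
is likely that $I_j$ is visited at most
$K_j=\min\{N_d,\lfloor\alpha_3^{j-1}T\rfloor\}$ times in these rounds.
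This is clear for $j=1$. Let $j\le d$, and fix a record of $I_j$ that
satisfies (b). Averaged over $U_j$, the number of times it goes in
visits $U_j+1,\dots,U_j+K_j$ is at most
$$\alpha_2T\,K_j/N_j=o(\alpha_3^jT).$$
Markov's inequality completes the induction. As $\alpha_3^dT\to0$, it
is likely that $I_{d+1}$ is never visited.

In that event $s_{d+1}$ keeps its initial value. If this value is at
most $\frac12$, let the gap at $I_{d+1}$ be $\frac12$ and let $\tau$
stop there. Otherwise let the gap be $-\frac12$ and let $\tau$ go
there. Elsewhere $\tau$ goes. The term $j=d+1$ of (\ref{roundregret})
is then never negative, and it is likely to be at least $2^{-d-2}$ in
all these $N_d$ rounds. The other terms add up to at least $-2g$ in
every round. Thus
$$E\,R_T(\tau)\ge(1-o(1))\,2^{-d-2}N_d-2gT=(2-o(1))\,gT .$$
Some value of $(U_1,\dots,U_d)$ yields at least this much, which
contradicts $\e\to0$.
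\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Consider one round, with valuation $v$, logit strategy $\s$, and
behavior $\theta$ of the others. Put $x(m)=e^{-\beta v(m)}$, and let
$x'(m)$ be the same quantity after the revision. For a play with moves
$m_1,\dots,m_k$, define
$$a_h=e^{\beta(1-u_h)}\in[1,e^\beta],\qquad y_h=\s[m_h]\,x(m_h),\qquad
g_h=y_h/a_h,$$
with $y_0=g_0=1$. By the two rules,
$$x'(m_h)=x(m_h)\,\frac{a_{h+1}}{a_h},\qquad
\frac{y_h}{y_{h-1}}=e^{-\beta(V(I_h)-v(m_{h-1}))}.$$
So, for $1\le h\le k$, $a_h$ is the point of $[1,e^\beta]$ nearest to
$a_{h-1}y_h/y_{h-1}$. It follows that $g_h>g_{h-1}$ only if
$a_h=e^\beta$, and $g_h<g_{h-1}$ only if $a_h=1$. In all cases
$(g_h-g_{h-1})(a_{k+1}-a_h)\le0$. Summation by parts gives
\begin{equation}\label{path}
\begin{split}
\sum_{m\in M}\s[m]\big(x'(m)-x(m)\big)&=\sum_{h=1}^kg_h(a_{h+1}-a_h)\\
&=a_{k+1}-a_1+\sum_{h=1}^k(g_h-g_{h-1})(a_{k+1}-a_h)\\
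&\le a_{k+1}-a_1 .
\end{split}
\end{equation}

Let $E_\s$ and $E_\tau$ denote expectations when the play is generated
by $\s$ or by $\tau$ against $\theta$, the same revision formula being
applied in both cases. The change in $x(m)$ is determined by the first
node $w$ after $m$ at which the player moves again or the game ends.
By (\ref{factor}), $w$ has probability $\s[m]c_\theta(w)$ in the first
case and $\tau[m]c_\theta(w)$ in the second. Hence
$$\tau[m]\,E_\s\big(x'(m)-x(m)\big)=\s[m]\,E_\tau\big(x'(m)-x(m)\big).$$
Moreover $E_\tau a_1=E_\s a_1$, as $a_1$ is determined before the
player makes any move. By (\ref{path}) and the convexity of the
exponential,
\begin{equation}\label{drift}
\begin{split}
\sum_m\tau[m]\,E_\s\big(x'(m)-x(m)\big)
&\le E_\tau e^{\beta(1-f)}-E_\s e^{\beta(1-u_1)}\\
&\le(e^\beta-1)\big(1-f(\tau,\theta)\big)-\beta E_\s(1-u_1).
\end{split}
\end{equation}
The valuations change in total by $f-u_1$. Therefore the quantity
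$$\Phi=\sum_m\big(\tau[m]\,x(m)-\log x(m)\big)$$
has expected increment at most
$(e^\beta-1)(1-f(\tau,\theta))-\beta E_\s(1-f)$.

Initially $\Phi\le n$. To bound $\Phi$ from below after $T$ rounds,
fix $m$. By perfect recall there is a pure strategy $\tau'$ with
$\tau'[m]=1$. Summing (\ref{drift}) for $\tau'$ over the rounds shows
that at the end
$$E\,x(m)\le n+(e^\beta-1)T\le e^\beta(n+T).$$
By Jensen's inequality, $E\,\Phi\ge-n(\beta+\log(n+T))$ at the end.
Summing the increments of $\Phi$ and dividing by $\beta$ yields
(\ref{losses}).

Let $\beta=\sqrt{n\Lambda/T}$. If $\beta\le1$, then
$(e^\beta-1)/\beta\le1+\beta$, and (\ref{losses}) bounds the expected
regret by $\beta T+n+n\Lambda/\beta=2\sqrt{n\Lambda T}+n$. If
$\beta>1$, the regret is at most $T<\sqrt{n\Lambda T}$. The last
assertion is (\ref{losses}) for a winning strategy $\tau$.
\end{proof}

\end{document}
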